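\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short proof of the converse Lyapunov theorem for input-to-state stability of infinite-dimensional systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
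We give a short proof of Bachmann and Mironchenko's Lyapunov characterization of input-to-state stability (ISS) for abstract control systems. The hypotheses are the original ones: trajectories are continuous and can be continued while bounded, the zero input is admissible, and, for the converse part, the flow is Lipschitz continuous with respect to trajectory-dominated inputs. The Lyapunov function is a weighted supremum along trajectories. One rescaling of the norm makes it Lipschitz continuous on bounded sets, without cut-offs or a series of auxiliary Lyapunov functions.

If all bounded inputs are admissible, the construction also works for flows that are Lipschitz continuous in the initial state, uniformly on bounded sets of times, states and inputs. This yields the converse theorem for evolution equations that have both an $\infty$-admissible input operator and a state-space valued nonlinearity that is Lipschitz continuous on bounded sets.
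\end{abstract}

\section{Introduction}

Input-to-state stability (ISS), which goes back to Sontag \cite{Son89}, bounds the state of a system by a decaying function of the initial state plus a function of the size of the input. It is now a standard notion of robustness for partial differential equations and delay systems as well; see the survey \cite{MiP20}. ISS is usually verified by exhibiting a Lyapunov function, and converse theorems tell us when such a function must exist.

\medskip\noindent
\textbf{Converse ISS Lyapunov theory.}
Sontag and Wang \cite{SoW95} settled the case of ordinary differential equations. They fed the state back to the input through a small uncertain gain and applied the converse theorem of \cite{LSW96} to the closed loop. Mironchenko and Wirth \cite{MiW18} carried this over to semilinear equations in Banach spaces with distributed inputs.

Bachmann and Mironchenko \cite[Thm.~4.4]{BaM26} recently obtained a converse theorem for systems given only by a flow map. In place of the closed loop they use the trajectory-dominated inputs of \cite{BaM26b}. Their proof has two main parts. First, an induction over a sequence of times, followed by an interpolation, turns ISS into a uniform decay estimate for dominated inputs. Second, they follow \cite[Thm.~3.4]{KaJ11}: they apply Sontag's $\KL$-lemma, pass to a Lipschitz minorant, build countably many pre-Lyapunov functions from cut-offs, and sum these with weights adapted to their Lipschitz constants.

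\medskip\noindent
\textbf{Contribution.}
\emph{We prove all implications of \cite[Thm.~4.4]{BaM26}, under the same hypotheses, by a shorter argument that needs only elementary real analysis.} The statement is Theorem~\ref{thm:main}. Its first part becomes the iteration of one inequality, which gives the decay estimate in closed form (Lemma~\ref{lem:SRS}). In the second part we take
\[
  V(x)=\sup_{t\ge0}\,e^{t}\rho\bigl(N(t,x)\bigr),
\]
where $N(t,x)$ is the supremum of the norms reachable from $x$ at time $t$ with dominated inputs. Lipschitz constants of the flow may grow quickly with $t$, but for large $t$ the function $\rho$ is evaluated only near zero. We choose the slope of $\rho$ there so small that all terms of the supremum share one Lipschitz constant on each ball (Lemma~\ref{lem:rescale}). Finiteness, the upper bound and the regularity of $V$ all follow from this one estimate.

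The supremum formula is classical, and so is the idea of flattening the norm, which is due to Massera \cite{Mas49}. Remarks~\ref{rem:history} and~\ref{rem:JTP} give the sources of the ideas used.

Section~\ref{sec:evolution} is not needed for Theorem~\ref{thm:main}. It treats continuous systems for which all bounded inputs are admissible. There, a different $N$ lets us replace the regularity hypothesis of \cite{BaM26} by ordinary Lipschitz dependence on the initial state, uniform on bounded sets of times, states and inputs. The linear and semilinear applications in \cite{BaM26} then reduce to Gronwall's inequality.

\medskip\noindent
\textbf{Notation.}
We write $\R_+=[0,\infty)$, $\norm{\cdot}$ for the norm of the state space $X$, and $B_R=\{x\in X:\norm{x}<R\}$. The class $\mathcal P$ consists of the continuous functions $\R_+\to\R_+$ that vanish exactly at $0$. Its strictly increasing members form $\mathcal K$, and the unbounded members of $\mathcal K$ form $\Kinf$. We write $\beta\in\KL$ if $\beta(\cdot,t)\in\mathcal K$ for all $t\ge0$ and $\beta(r,\cdot)$ is continuous and decreases to $0$ for all $r>0$. The upper right Dini derivative is denoted by $D^+$. Recall that a continuous function $y$ on an interval is nonincreasing if $D^+y\le0$ throughout.

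\section{Abstract control systems}

We work in the setting of \cite{BaM26}. Let $X$ and $U$ be normed spaces, and let $\U=L^\infty(\R_+,U)$ carry the essential supremum norm $\norm{\cdot}_\U$. The concatenation $u\diamond_h v$ of $u,v\in\U$ equals $u$ on $[0,h)$ and $v(\cdot-h)$ on $[h,\infty)$.

\begin{definition}
A \emph{control system} assigns to each $(x,u)\in X\times\U$ a time $t_{\max}(x,u)\in(0,\infty]$ and a trajectory $\phi(\cdot,x,u)\colon[0,t_{\max}(x,u))\to X$, subject to three axioms.
\begin{itemize}
\item \emph{Identity:} $\phi(0,x,u)=x$.
\item \emph{Causality:} if $t<t_{\max}(x,u)$ and $v=u$ a.e.\ on $[0,t]$, then $t<t_{\max}(x,v)$ and $\phi(t,x,v)=\phi(t,x,u)$.
\item \emph{Cocycle property:} $\phi(h+t,x,u)=\phi(t,\phi(h,x,u),u(h+\cdot))$ if $h,t\ge0$ and $h+t<t_{\max}(x,u)$.
\end{itemize}
Nonempty sets $\U_x\subset\U$, $x\in X$, form a \emph{family of admissible input sets} if, for all $u\in\U_x$ and $0\le h<t_{\max}(x,u)$,
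\begin{equation}\label{eq:family}
  u(h+\cdot)\in\U_{\phi(h,x,u)}
  \qquad\text{and}\qquad
  u\diamond_h v\in\U_x\ \text{ for all }v\in\U_{\phi(h,x,u)}.
\end{equation}
\end{definition}

From now on, $\Sigma$ denotes a control system together with such a family.

\begin{definition}
The system $\Sigma$ is \emph{continuous} if $\phi(\cdot,x,u)$ is continuous for all $x\in X$ and $u\in\U_x$. It is \emph{forward complete} if all these trajectories are defined on $\R_+$. It has the \emph{boundedness-implies-continuation (BIC) property} if the bounded ones are defined on $\R_+$. It is \emph{ISS} if it is forward complete and there are $\beta\in\KL$ and $\gamma\in\Kinf$ with
\begin{equation}\label{eq:ISS}
  \norm{\phi(t,x,u)}\le\beta(\norm{x},t)+\gamma(\norm{u}_\U),
  \qquad x\in X,\ u\in\U_x,\ t\ge0.
\end{equation}
\end{definition}

If $\Sigma$ is forward complete, $u\in\U_x$ and $v\in\U_{\phi(h,x,u)}$, then causality and the cocycle property give
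\begin{equation}\label{eq:concat}
  \phi(s,x,u\diamond_h v)=
  \begin{cases}
    \phi(s,x,u), & 0\le s\le h,\\
    \phi(s-h,\phi(h,x,u),v), & s\ge h.
  \end{cases}
\end{equation}

\begin{definition}
A continuous $V\colon X\to\R_+$ is an \emph{ISS Lyapunov function} for $\Sigma$ if there are $\alpha_1,\alpha_2,\chi\in\Kinf$ and $\psi\in\mathcal P$ such that, for all $x\in X$ and $u\in\U_x$,
\begin{gather}
  \alpha_1(\norm{x})\le V(x)\le\alpha_2(\norm{x}),\label{eq:sandwich}\\
  V(x)\ge\chi(\norm{u}_\U)\ \implies\
  \dot V_u(x):=\limsup_{h\searrow0}\frac{V(\phi(h,x,u))-V(x)}{h}\le-\psi(V(x)).\label{eq:decay}
\end{gather}
\end{definition}

The direct theorem is known; see \cite[Thm.~1]{DaM13} and \cite[Thm.~2.12]{BaM26}. Since it is one of the implications in Theorem~\ref{thm:main}, we include the standard proof, with the comparison argument of \cite{LSW96}.

\begin{theorem}[Direct ISS Lyapunov theorem]\label{thm:direct}
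A continuous system with the BIC property that has an ISS Lyapunov function is ISS.
\end{theorem}

\begin{proof}
We may assume that $\psi(r)\le r$. Then $F(r)=\int_1^r ds/\psi(s)$ is an increasing $C^1$ bijection from $(0,\infty)$ onto $\R$. Hence $b(r,t)=F^{-1}(F(r)-t)$, with $b(0,t)=0$, is of class $\KL$.

Let $u\in\U_x$, $y(t)=V(\phi(t,x,u))$ and $c=\chi(\norm{u}_\U)$. By \eqref{eq:family}, \eqref{eq:decay} and the cocycle property, $D^+y\le-\psi(y)$ wherever $y\ge c$. Thus $D^+\max\{y,c\}\le0$ everywhere, and $\max\{y,c\}$ is nonincreasing. If $y(t)>c$, it follows that $y>c$ on $[0,t]$. Then $D^+(F\circ y)\le-1$ on that interval, so $y(t)\le b(y(0),t)$. In all cases,
\[
  \alpha_1(\norm{\phi(t,x,u)})\le\max\bigl\{b(\alpha_2(\norm{x}),t),\ \chi(\norm{u}_\U)\bigr\},
  \qquad 0\le t<t_{\max}(x,u).
\]
Now BIC gives $t_{\max}(x,u)=\infty$, and applying $\alpha_1^{-1}$ gives \eqref{eq:ISS}.
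\end{proof}

\section{Lipschitz continuous Lyapunov functions from decay estimates}

\subsection{Rescaling the norm}

\begin{lemma}\label{lem:rescale}
Let $\beta\in\KL$, and let $L\colon\R_+\times(0,\infty)\to[1,\infty)$ be nondecreasing in both arguments. Then there are $\rho\in\Kinf$ and a nondecreasing $M\colon(0,\infty)\to[1,\infty)$ such that, for all $t\ge0$ and $R>0$,
\begin{equation}\label{eq:rescale}
  e^tL(t,R)\,|\rho(a)-\rho(b)|\le M(R)\,|a-b|,\qquad a,b\in[0,\beta(R,t)].
\end{equation}
\end{lemma}

\begin{proof}
Put
\[
  \tau(R)=\inf\{t\ge0:\beta(R,t)<1/R\},\qquad
  M(R)=e^{\tau(R)}L(\tau(R),R),\qquad
  \rho(r)=\int_0^r\frac{ds}{M(1/s)}.
\]
The functions $\tau$ and $M$ are finite and nondecreasing, and $M\ge1$. So the integrand is positive, nondecreasing and at most $1$, and $\rho\in\Kinf$.

Let $0<s\le\beta(R,t)$ and $Q=\max\{R,1/s\}$. Then $\beta(Q,t)\ge s\ge1/Q$, so $t\le\tau(Q)$. Therefore
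\[
  e^tL(t,R)\le M(Q)\le M(R)\,M(1/s).
\]
Divide by $M(1/s)$ and integrate over $s$ between $a$ and $b$.
\end{proof}

\subsection{Construction of the Lyapunov function}

In the next statement, $N(t,x)$ stands for the worst-case size of the state at time $t$.

\begin{proposition}\label{prop:V}
Let $\Sigma$ be continuous and forward complete, let $\beta$ and $L$ be as in Lemma~\ref{lem:rescale}, and let $\eta\in\Kinf$. Suppose that $N\colon\R_+\times X\to\R_+$ has the following properties for all $t\ge0$.
\begin{itemize}
\item[\rm(N1)] $N(0,x)=\norm{x}$ and $N(t,x)\le\beta(\norm{x},t)$ for all $x\in X$.
\item[\rm(N2)] $|N(t,x)-N(t,y)|\le L(t,R)\norm{x-y}$ for all $R>0$ and $x,y\in B_R$.
\item[\rm(N3)] $N(t,\phi(h,x,u))\le N(t+h,x)$ whenever $h>0$, $u\in\U_x$ and $\norm{u}_\U\le\eta(\norm{\phi(s,x,u)})$ for all $s\in[0,h]$.
\end{itemize}
Then, with $\rho$ from Lemma~\ref{lem:rescale},
\begin{equation}\label{eq:V}
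  V(x)=\sup_{t\ge0}\,e^t\rho\bigl(N(t,x)\bigr)
\end{equation}
is an ISS Lyapunov function for $\Sigma$ that is Lipschitz continuous on bounded sets.
\end{proposition}

\begin{proof}
\emph{Step 1: Regularity and bounds.}
By (N1), (N2) and \eqref{eq:rescale}, each function $x\mapsto e^t\rho(N(t,x))$ vanishes at $0$ and is $M(R)$-Lipschitz on $B_R$. Hence their supremum $V$ is finite and has the same two properties. In particular, $V(x)\le M(R)\norm{x}$ for all $R>\norm{x}$. Averaging over $R\in(\norm{x},2\norm{x})$, and taking $t=0$ in \eqref{eq:V}, we get
\[
  \rho(\norm{x})\le V(x)\le\alpha_2(\norm{x}),
  \qquad\text{where }\ \alpha_2(r)=\int_0^{2r}M(R)\,dR.
\]
As $\alpha_2\in\Kinf$, this is \eqref{eq:sandwich}.

\emph{Step 2: Decay.}
Put $\chi(r)=\alpha_2(\eta^{-1}(2r))$. If $u\in\U_x$ and $V(x)\ge\chi(\norm{u}_\U)$, then $2\norm{u}_\U\le\eta(\norm{x})$. So either $u=0$ or $\norm{u}_\U<\eta(\norm{x})$. Since the trajectory is continuous, (N3) applies in both cases for all small $h>0$, and
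\[
  V(\phi(h,x,u))\le\sup_{t\ge0}\,e^t\rho\bigl(N(t+h,x)\bigr)\le e^{-h}V(x).
\]
Thus $\dot V_u(x)\le-V(x)$, which is \eqref{eq:decay}.
\end{proof}

\begin{remark}[Historical remarks]\label{rem:history}
Massera \cite[p.~716]{Mas49} rescaled the norm so that the derivative of the rescaling offsets the growing sensitivity of solutions, and used this in an integral Lyapunov function; see also \cite{Kel15}. Lemma~\ref{lem:rescale} is a global variant of his lemma, in which one $\rho$ serves all radii $R$. With $b=0$ it gives $\rho(\beta(R,t))\le e^{-t}M(R)\beta(R,0)$, an estimate of the type in Sontag's $\KL$-lemma \cite[Prop.~7]{Son98}.

Exponentially weighted suprema, and the shift argument in Step~2, are standard; see \cite{TeP00}. They appear in \cite[Thm.~3.4]{BaM26}, where no continuity is asserted. A weighted supremum is also used for output-to-state stability in \cite{CMW26}, where continuity is required only along trajectories. The choice of $\chi$ follows \cite[Lem.~4.7]{BaM26}. The saving here comes from choosing $\rho$ in terms of $L$ as well as $\beta$, so that the supremum needs no further regularization.
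\end{remark}

\section{Converse ISS Lyapunov theorem}

\subsection{Trajectory-dominated inputs}

The following notions are taken from \cite{BaM26b,BaM26}. Let $\Sigma$ be forward complete with $0\in\U_x$ for all $x\in X$. For $\eta\in\Kinf$, the set of \emph{trajectory-dominated inputs} at $x$ is
\[
  \U_x^\eta=\bigl\{u\in\U_x:\ \norm{u(s)}_U\le\eta(\norm{\phi(s,x,u)})\text{ for a.e. }s\ge0\bigr\}.
\]
It always contains $0$.

\begin{definition}
Such a system $\Sigma$ is \emph{strongly robustly stable (SRS)} with margin $\eta$ if $\eta\in\Kinf$ is locally Lipschitz continuous and there is $\hat\beta\in\KL$ with
\begin{equation}\label{eq:SRS}
  \norm{\phi(t,x,u)}\le\hat\beta(\norm{x},t),\qquad x\in X,\ u\in\U_x^\eta,\ t\ge0.
\end{equation}
\end{definition}

\begin{definition}\label{def:Lip}
The flow is \emph{Lipschitz continuous on compact intervals with respect to $(\U_x^\eta)_{x\in X}$} if there is a positive function $L$, nondecreasing in both arguments, with the following property. For all $\tau,R>0$, $x,y\in B_R$ and $u\in\U_x^\eta$, some $v\in\U_y^\eta$ satisfies
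\[
  \norm{\phi(t,x,u)-\phi(t,y,v)}\le L(\tau,R)\norm{x-y},\qquad t\in[0,\tau].
\]
\end{definition}

Enlarging $L$ if necessary, we assume that $L\ge1$.

\subsection{Lyapunov criteria for ISS}

\begin{theorem}[{ISS Lyapunov characterization, \cite[Thm.~4.4]{BaM26}}]\label{thm:main}
Let $\Sigma$ be a continuous system with the BIC property and with $0\in\U_x$ for all $x\in X$. Among the statements
\begin{enumerate}
\item $\Sigma$ has an ISS Lyapunov function that is Lipschitz continuous on bounded sets,
\item $\Sigma$ has a continuous ISS Lyapunov function,
\item $\Sigma$ is ISS,
\item $\Sigma$ is SRS with some locally Lipschitz margin $\eta\in\Kinf$,
\end{enumerate}
we have {\rm(i)}$\implies${\rm(ii)}$\implies${\rm(iii)}$\implies${\rm(iv)}. If {\rm(iv)} holds and, for the same $\eta$, the flow is Lipschitz continuous on compact intervals with respect to $(\U_x^\eta)_{x\in X}$, then {\rm(i)} holds.
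\end{theorem}

\begin{proof}
The implication (i)$\implies$(ii) is trivial, (ii)$\implies$(iii) is Theorem~\ref{thm:direct}, and (iii)$\implies$(iv) is Lemma~\ref{lem:SRS} below. For the last assertion we apply Proposition~\ref{prop:V} to
\[
  N(t,x)=\sup_{v\in\U_x^\eta}\norm{\phi(t,x,v)}.
\]

(N1) holds with $\hat\beta$ in place of $\beta$, by the identity axiom and \eqref{eq:SRS}.

(N2) is clear for $t=0$. For $t>0$, $x,y\in B_R$ and $u\in\U_x^\eta$, Definition~\ref{def:Lip} gives $\norm{\phi(t,x,u)}\le N(t,y)+L(t,R)\norm{x-y}$. Take the supremum over $u$, and then exchange $x$ and $y$.

For (N3), let $h$ and $u$ be as stated there, and let $v\in\U^\eta_{\phi(h,x,u)}$. By \eqref{eq:family} and \eqref{eq:concat}, we have $u\diamond_h v\in\U_x^\eta$. Hence
\[
  \norm{\phi(t,\phi(h,x,u),v)}=\norm{\phi(t+h,x,u\diamond_h v)}\le N(t+h,x),
\]
and we take the supremum over $v$.
\end{proof}

It remains to show that ISS implies SRS.

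\begin{lemma}\label{lem:SRS}
Let $\Sigma$ be ISS with $\beta,\gamma$ as in \eqref{eq:ISS}, and let $0\in\U_x$ for all $x\in X$. If $\eta\in\Kinf$ satisfies $\gamma(\eta(r))\le r/2$ for all $r\ge0$, then \eqref{eq:SRS} holds with
\begin{equation}\label{eq:betahat}
  \hat\beta(r,t)=\sum_{k=1}^\infty2^{1-k}\beta\bigl(\sigma(r),2^{-k}t\bigr),
  \qquad\sigma(r)=2\beta(r,0).
\end{equation}
There is such an $\eta$ of class $C^1$, so $\Sigma$ is SRS.
\end{lemma}

\begin{proof}
Let $u\in\U_x^\eta$ and $m(t)=\sup_{\theta\ge t}\norm{\phi(\theta,x,u)}$. This is finite by \eqref{eq:ISS}. Since $u$ is dominated, $\gamma(\norm{u(s+\cdot)}_\U)\le\frac12m(s)$ for every $s\ge0$. Applying \eqref{eq:ISS} to the trajectory restarted at time $s$, we obtain
\begin{equation}\label{eq:m}
  m(t)\le\beta\bigl(\norm{\phi(s,x,u)},t-s\bigr)+\tfrac12m(s),\qquad0\le s\le t.
\end{equation}
The choice $s=t=0$ gives $m(0)\le\sigma(\norm{x})$. The choice $s=t/2$ then gives
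\[
  m(t)\le\beta\bigl(\sigma(\norm{x}),t/2\bigr)+\tfrac12m(t/2).
\]
Iterate this inequality. After $n$ steps the remainder is at most $2^{-n}m(0)$, so $m(t)\le\hat\beta(\norm{x},t)$. The series \eqref{eq:betahat} consists of $\KL$ functions and converges uniformly on each set $[0,R]\times\R_+$. Thus $\hat\beta\in\KL$.

Finally, $\eta(r)=\int_{\max\{r-1,0\}}^r\gamma^{-1}(s/2)\,ds$ is of class $C^1$, belongs to $\Kinf$, and satisfies $\eta(r)\le\gamma^{-1}(r/2)$.
\end{proof}

\begin{remark}\label{rem:JTP}
Restarting at time $t/2$ is a familiar device from cascade and small-gain arguments; compare \cite{Son89} and \cite[Lem.~A.1]{JTP94}. Here the loop gain is the constant $\frac12$, which is why the iteration can be summed explicitly.
\end{remark}

\section{Converse ISS Lyapunov theorem for evolution equations with unbounded input operators}\label{sec:evolution}

Definition~\ref{def:Lip} asks for a new dominated input whenever the initial state changes. For concrete equations, \cite{BaM26} finds this input by solving an auxiliary feedback equation. We avoid that step by keeping the input fixed and charging a penalty when it fails to be dominated. For ordinary differential equations, a different construction from open-loop trajectories was given by Gr\"une \cite{Gru02}.

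\begin{theorem}\label{thm:ordinary}
Let $\Sigma$ be continuous and ISS, with $\U_x=\U$ for all $x\in X$. Suppose that for all $t\ge0$ and $R>0$ there is $K(t,R)\ge1$ with
\begin{equation}\label{eq:ordinary}
  \norm{\phi(s,x,u)-\phi(s,y,u)}\le K(t,R)\norm{x-y},
  \qquad s\in[0,t],\ x,y\in B_R,\ \norm{u}_\U\le R.
\end{equation}
Then $\Sigma$ has an ISS Lyapunov function that is Lipschitz continuous on bounded sets.
\end{theorem}

\begin{proof}
Taking the least such constants, we may assume that $K$ is nondecreasing in both arguments. Let $\beta,\gamma,\sigma$ be as in Lemma~\ref{lem:SRS}, and let $\eta(r)=\gamma^{-1}(r/2)$. Call $(v,c)\in\U\times\R_+$ \emph{feasible} for $(t,x)$ if $v=0$ a.e.\ on $(t,\infty)$ and
\[
  \gamma(\norm{v(s)}_U)\le\tfrac12\norm{\phi(s,x,v)}+c\qquad\text{for a.e. }s\ge0.
\]
We apply Proposition~\ref{prop:V} to
\[
  N(t,x)=\sup\bigl\{\norm{\phi(t,x,v)}-3c:\ (v,c)\text{ is feasible for }(t,x)\bigr\}.
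\]
The pair $(0,0)$ is feasible, so $N\ge0$ and $N(0,x)=\norm{x}$. In Steps 1 and 2 it therefore suffices to consider feasible pairs with $\norm{\phi(t,x,v)}\ge3c$.

\emph{Step 1: (N1).}
For such a pair, define $m$ as in the proof of Lemma~\ref{lem:SRS}, with $v$ in place of $u$. Then \eqref{eq:m} holds at all pairs of times, with $c$ added on the right. In particular, $3c\le m(0)\le\sigma(\norm{x})+2c$. Hence
\begin{equation}\label{eq:apriori}
  c\le\sigma(\norm{x}),\qquad m(0)\le3\sigma(\norm{x}),\qquad
  \gamma(\norm{v}_\U)\le\tfrac12m(0)+c\le3\sigma(\norm{x}).
\end{equation}
The same iteration now gives $m(t)\le\tilde\beta(\norm{x},t)+2c$, where $\tilde\beta\in\KL$ is the series \eqref{eq:betahat} with $3\sigma$ in place of $\sigma$. Thus $N(t,x)\le\tilde\beta(\norm{x},t)$.

\emph{Step 2: (N2).}
Let $x,y\in B_R$, and let $(v,c)$ be such a pair for $(t,x)$. Put $R'=R+\gamma^{-1}(3\sigma(R))$ and $d=K(t,R')\norm{x-y}$. By \eqref{eq:apriori}, $\norm{v}_\U\le R'$, so the trajectories from $x$ and $y$ with input $v$ differ by at most $d$ on $[0,t]$. Consequently $(v,c+d/2)$ is feasible for $(t,y)$, and
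\[
  N(t,y)\ge\norm{\phi(t,x,v)}-3c-\tfrac52d.
\]
Taking the supremum and exchanging $x$ and $y$ gives (N2) with $L(t,R)=\frac52K(t,R')$.

\emph{Step 3: (N3).}
Let $h$ and $u$ be as in (N3), and let $(v,c)$ be feasible for $(t,\phi(h,x,u))$. By \eqref{eq:concat}, the pair $(u\diamond_h v,c)$ is feasible for $(t+h,x)$ and gives the same value in the supremum.
\end{proof}

Now let $X$ and $U$ be Banach spaces, and consider
\begin{equation}\label{eq:evolution}
  \dot x=Ax+f(x,u)+Bu,\qquad \U_x=\U\ \text{ for all }x\in X.
\end{equation}
Here $A$ generates a strongly continuous semigroup $T$ on $X$, and $f\colon X\times U\to X$ is Lipschitz continuous on bounded sets. The operator $B$ is bounded from $U$ into the extrapolation space $X_{-1}$, to which $T$ extends as $T_{-1}$. We assume that $B$ is \emph{$\infty$-admissible}, that is,
\[
  \Phi_tu:=\int_0^tT_{-1}(t-s)Bu(s)\,ds\in X\qquad\text{for all }t\ge0,\ u\in\U.
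\]
By the closed graph theorem, each $\Phi_t\colon\U\to X$ is then bounded. As in \cite{BaM26}, we use \cite[Cor.~1.2]{APS26} for well-posedness: \emph{if $B$ is $\infty$-admissible, then $t\mapsto\Phi_tu$ is continuous in $X$ for every $u\in\U$.}

The trajectories of \eqref{eq:evolution} are the maximal continuous solutions of
\begin{equation}\label{eq:mild}
  \phi(t,x,u)=T(t)x+\int_0^tT(t-s)f\bigl(\phi(s,x,u),u(s)\bigr)\,ds+\Phi_tu.
\end{equation}
For $z(t)=\phi(t,x,u)-\Phi_tu$, this is the mild form of $\dot z=Az+f(z+\Phi_tu,u(t))$. The nonlinearity is strongly measurable in $t$. On bounded sets of $(t,z)$, and for a.e.\ $t$, it is uniformly bounded and uniformly Lipschitz in $z$. The usual contraction argument therefore gives a unique maximal solution, which is unbounded if its existence time is finite. Causality and the cocycle property follow from uniqueness. So \eqref{eq:evolution} is a continuous control system with the BIC property; see \cite{Mir24} for a general treatment.

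\begin{corollary}\label{cor:evolution}
Under these assumptions, \eqref{eq:evolution} is ISS if and only if it has an ISS Lyapunov function that is Lipschitz continuous on bounded sets.
\end{corollary}

\begin{proof}
The ``if'' part is Theorem~\ref{thm:direct}. Conversely, assume ISS and fix $R>0$. All trajectories with $x\in B_R$ and $\norm{u}_\U\le R$ have norm at most $\beta(R,0)+\gamma(R)$. Let $\ell$ be a Lipschitz constant of $f$ for such states and input values, and let $S=\sup_{s\in[0,t]}\norm{T(s)}$. When we subtract \eqref{eq:mild} for two initial states and the same input, the term containing $B$ cancels. Gronwall's inequality then gives \eqref{eq:ordinary} with $K(t,R)=Se^{S\ell t}$, and Theorem~\ref{thm:ordinary} applies.
\end{proof}

\begin{remark}
The case $f=0$ is \cite[Thm.~5.1]{BaM26}. The case $B=0$ is \cite[Prop.~6.2]{BaM26}, which goes back to \cite{MiW18}.
\end{remark}

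\section{Discussion and conclusion}

The converse part of Theorem~\ref{thm:main} rests on two scalar inequalities: the recursion \eqref{eq:m} gives uniform decay, and the slope bound \eqref{eq:rescale} gives a Lipschitz continuous Lyapunov function. As in \cite{BaM26}, this function is defined through the flow and decays in the implication form \eqref{eq:decay}. We make no claim about differentiability.

Nonlinear boundary control systems are named in \cite{BaM26} as a direction for further work. Corollary~\ref{cor:evolution} covers those in which the boundary input enters linearly through an $\infty$-admissible operator and the nonlinearity takes values in $X$ and is Lipschitz continuous on bounded sets. It does not cover nonlinear boundary conditions. For these, well-posedness and the estimate \eqref{eq:ordinary} would have to be verified before Theorem~\ref{thm:ordinary} can be used.

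\end{document}
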